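\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\NW}{\mathcal{N}_W}
\newcommand{\NWc}{\mathcal{N}_W^c}
\newcommand{\Esc}{E_{\mathrm{sc}}}
\newcommand{\Rs}{R^\star}

\title{\huge The Strong Converse Exponent in Fidelity of Lossy Quantum Source Coding with a Posterior Reference Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atif, Sohail and Pradhan formulated lossy quantum source coding with a global error criterion given by a backward channel, the posterior reference map. They showed that the least rate permitting vanishing error is the positive part of a minimal coherent information. We determine the optimal fidelity below this rate, for every finite-dimensional memoryless source and posterior reference map. At every blocklength and rate, it equals an exponential with a single-letter exponent, up to a polynomial factor that depends only on the dimensions. The exponent is positive exactly below the minimal coherent information. This gives an exponential strong converse in trace distance as well, where we determine the exponent within a factor of two. The fidelity exponent is unchanged by free entanglement alone or by free forward classical communication alone, and we find it for every combination of the two. At any fixed error in $(0,1)$, the second-order term is $O(\sqrt n)$ if the source has an invertible preimage under the map, whereas it has exact order $n^{3/4}$ in an explicit example. The proofs rest on a semidefinite program that determines the one-shot fidelity within a factor of eight.
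\end{abstract}

\section{Introduction}

A coding theorem identifies the least rate at which the error can vanish. A strong converse says that the error becomes maximal at every smaller rate, and the strong converse exponent measures how fast. For lossless quantum compression, the least rate is the von Neumann entropy \cite{schumacher}, the strong converse holds \cite{winter}, and exponents were obtained in \cite{hayashi}. For lossy compression with a symbol-wise distortion \cite{barnum}, the unassisted rate was characterized in \cite{dhw} by a regularized formula.

Atif, Sohail and Pradhan \cite{asp} replaced the distortion measure by a channel $\NW$ from the reference of the reconstruction to the reference of the source. A protocol is accurate if its joint output is close to the result of applying $\NW^{\otimes n}$ to the canonical purification of its own reconstruction. Their main theorem states that a rate $R\ge0$ permits vanishing error if and only if $R\ge\Rs$. Here $\Rs$ is the least coherent information of $\NW$ over the inputs that it maps to the reference state of the source.

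Atif, Pradhan and Winter \cite{apw} related this problem to fully quantum soft covering, in which a channel output is approximated using an input of small rank. They obtained one-shot bounds and an achievable second-order term of order $\sqrt n$. He and Pradhan \cite{hp} treated covering in relative entropy, and gave achievable error exponents and second-order rates. The coding theorems in these works concern vanishing error. To our knowledge, no strong converse at $\Rs$ has been proved for general $\NW$.

More is known when the channel input is classical. Strong converses for resolvability were proved in \cite{wh,hcg}, and the exact strong converse exponent of classical soft covering over all codes was found in \cite{hpw}. For classical-quantum channels and random codebooks, exponential bounds appear in \cite{cg} and exact exponents in \cite{lqz,cglq}. Exact fidelity exponents are also known for randomness extraction \cite{rt}, and for state splitting, state merging and decoupling \cite{ll,yao}. These last tasks are specified by a fixed tensor-power state. In the problem of \cite{asp}, the protocol chooses the channel input, which may be entangled across all $n$ letters and must agree with the protocol's own output. We ask whether a single-letter exponent exists in this setting.

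\noindent\textbf{Contributions of this work:}
We show that it does, for every finite-dimensional setup. Let $\varrho$ be the reference state of the source and $W$ a Stinespring isometry of $\NW$. Let $\Lambda(s)$ be the least $\lambda$ such that
\[
\sqrt\varrho\,WW^\dagger\sqrt\varrho\le\lambda\,\tau^{1-s}\otimes\xi^{s}
\]
for some states $\tau$ and $\xi$ on the output and the environment. Theorem \ref{thm:main} states that the best fidelity at blocklength $n$ and rate $R$ is
\[
2^{-n\Esc(R)-O(\log n)},\qquad \Esc(R)=\sup_{0<s<1}\{-\log\Lambda(s)-sR\},
\]
and that $\Esc(R)>0$ exactly when $R<\Rs$. The theorem also contains the main theorem of \cite{asp}, which our proof does not use. The same bounds hold for fully quantum soft covering. In trace distance, the criterion of \cite{asp}, we obtain an exponential strong converse, with the exponent determined within a factor of two.

Theorem \ref{thm:assist} gives the fidelity exponent when shared entanglement and forward classical communication are available. Up to a constant factor in fidelity, their best use is teleportation. Theorem \ref{thm:fixed} concerns a fixed error in trace distance. If $\varrho$ has an invertible preimage under $\NW$, the second-order term is $O(\sqrt n)$. Without this condition it can be negative and of order $n^{3/4}$, even for small errors. Hence no Gaussian approximation holds for all setups.

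The proofs compare the fidelity with a semidefinite program having two marginal constraints. We turn its solutions into protocols using the noncommutative little Grothendieck inequality of Pisier and Haagerup \cite{haagerup,pisier}; relaxations of this kind were studied algorithmically in \cite{nrv}. We then evaluate the program on tensor powers by a version of Cram\'er's change of measure. Products of fractional powers are familiar from operator space interpolation, and interpolation was applied to classical-quantum soft covering in \cite{lqz}. Weights of the form $\sqrt\varrho\,\tau^{s-1}\sqrt\varrho$ also occur in the club-sandwiched R\'enyi quantities of \cite{rt,lqz,ll}.

Section \ref{sec:prelim} collects notation and lemmas. Section \ref{sec:results} states the results, and Section \ref{sec:examples} gives examples. Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3} prove the three theorems, with achievability preceding the converse in each. Section \ref{sec:conclusion} concludes.

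\section{Preliminaries and Notations}\label{sec:prelim}

Hilbert spaces are finite dimensional, and $\log$ has base two. The states on $\calH$ form the set $\calD(\calH)$, and $S$ is the von Neumann entropy. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator or vector norm. The fidelity is $F(\alpha,\alpha')=\|\sqrt\alpha\sqrt{\alpha'}\|_1^2$. Superscripts denote marginals. For a vector $\ket x$, not necessarily normalized, $x^A$ is the marginal of $\proj x$ on $A$. Powers of positive operators, including the zeroth, are taken on the support. Identity factors are often omitted.

Each system $A$ has a reference $A_R$ of the same dimension, and $\ket\Gamma=\sum_i\ket i^{A_R}\ket i^A$. The canonical purification of $\omega^A$ is $\ket{\psi_\omega}=(I\otimes\sqrt{\omega^A})\ket\Gamma$. The Choi operator of a channel $\mathcal T$ from $B$ to $A$ is $J=(\mathrm{id}\otimes\mathcal T)(\proj\Gamma)$. Choi operators are exactly the operators $J\ge0$ on $B_RA$ with $J^{B_R}=I$. With $\varrho=(\rho^B)^T$ acting on $B_R$,
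\begin{equation}\label{eq:choi}
(\mathrm{id}\otimes\mathcal T)(\proj{\psi_\rho})=\sqrt\varrho\,J\sqrt\varrho .
\end{equation}
We use Uhlmann's theorem, Sion's minimax theorem and semidefinite duality in their standard forms \cite{watrous,sion}.

\subsection{Useful Lemmas}

\begin{lemma}[\cite{fvdg}]\label{lem:fvdg}
For states $\alpha,\alpha'$ with fidelity $F$, we have $1-\sqrt F\le\frac12\|\alpha-\alpha'\|_1\le\sqrt{1-F}$.
\end{lemma}

\begin{lemma}[{Little Grothendieck inequality \cite{haagerup}, \cite[Sec.~8]{pisier}}]\label{lem:gt}
Let $u$ be a linear map from the complex matrices of a fixed size to a Hilbert space, and let $\|u\|=\max_{\|x\|\le1}\|u(x)\|$. Every finite family of matrices $x_i$ satisfies
\[
\sum_i\|u(x_i)\|^2\le\|u\|^2\Big(\Big\|\sum_ix_ix_i^\dagger\Big\|+\Big\|\sum_ix_i^\dagger x_i\Big\|\Big).
\]
\end{lemma}
The cited result is for $C^*$-algebras. The rectangular case follows by viewing the matrices as a corner of a square matrix algebra and composing $u$ with the contractive projection onto that corner.

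\begin{lemma}[cf.\ \cite{th}]\label{lem:schmidt}
If $G^{CC'}=\sum_i\proj{y_i}$ and each $\ket{y_i}$ has Schmidt rank at most $k$, then $G\le k\,G^C\otimes I$. In particular, this holds for every $G\ge0$ with $k=\dim\calH_{C'}$.
\end{lemma}
\begin{proof}
The Schmidt decomposition gives $\ket{y_i}=\sqrt{y_i^C}\,\ket{z_i}$ with $\langle z_i|z_i\rangle\le k$. Hence $\proj{y_i}\le k\,y_i^C\otimes I$.
\end{proof}

\begin{lemma}[Spectral windows]\label{lem:window}
Let $Z$ be a bipartite state on a space of total dimension at most $d$, with marginals $\tau$ and $\xi$. Let $n\ge1$ and $v=\log(d+2)$. Let $(w,q)$ be either of the pairs
\[
\text{(a)}\ \ w=d\log(2dn),\ \ q=2^{-w};\qquad
\text{(b)}\ \ w=2v\sqrt{n/\eta},\ \ q=1-\eta/2,\ \text{ where }\eta\in(0,1).
\]
Let $\Pi_1$ be the spectral projector of $\tau^{\otimes n}$ for the interval $[2^{-nS(\tau)-w},2^{-nS(\tau)+w}]$, and define $\Pi_2$ likewise from $\xi$. Then $\Tr[Z^{\otimes n}(\Pi_1\otimes\Pi_2)]\ge q$.
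\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Main Results}\label{sec:results}

\subsection{Lossy Quantum Source Coding}

The first two definitions describe the model of \cite{asp}.

\begin{definition}[Setup]
A setup $(\rho^B,\calH_A,\NW)$ consists of a source state $\rho^B$, a reconstruction space $\calH_A$, and a channel $\NW$ from $A_R$ to $B_R$, called the posterior reference map.
\end{definition}

\begin{definition}[Protocol]\label{def:protocol}
An $(n,\Theta)$ protocol consists of an encoding channel from $B^n$ to a system $M$ of dimension $\Theta$, and a decoding channel from $M$ to $A^n$. Let $\omega^{B_R^nA^n}$ be the state it produces from $\ket{\psi_\rho}^{\otimes n}$, and put
\[
\upsilon^{B_R^nA^n}=(\NW^{\otimes n}\otimes\mathrm{id})(\proj{\psi_\omega}),
\]
where $\ket{\psi_\omega}$ is the canonical purification of $\omega^{A^n}$. The fidelity of the protocol is $F(\omega,\upsilon)$, and its error is $\frac12\|\omega-\upsilon\|_1$. We write $F_n(\Theta)$ for the largest fidelity and $\Xi_n(\Theta)$ for the smallest error of an $(n,\Theta)$ protocol.
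\end{definition}

Fix a minimal Stinespring isometry $W:\calH_{A_R}\to\calH_{B_R}\otimes\calH_E$ of $\NW$, with complementary channel $\NWc$. Put $\varrho=(\rho^B)^T$, $d=\dim\calH_B\cdot\dim\calH_E$ and $v=\log(d+2)$. The coherent information is $I_c(\NW,\sigma)=S(\NW(\sigma))-S(\NWc(\sigma))$. Let
\[
\calS=\{\sigma\in\calD(\calH_{A_R}):\NW(\sigma)=\varrho\},\qquad \Rs=\min_{\sigma\in\calS}I_c(\NW,\sigma),
\]
with $\Rs=\infty$ if $\calS$ is empty.

\begin{definition}[Exponent]\label{def:exp}
Let $K=\sqrt\varrho\,WW^\dagger\sqrt\varrho$, an operator on $B_RE$. For $0<s<1$ and real $R$, define
\begin{align}
\Lambda(s)&=\min\{\lambda\ge0: K\le\lambda\,\tau^{1-s}\otimes\xi^s\text{ for some }\tau\in\calD(\calH_{B_R}),\ \xi\in\calD(\calH_E)\},\label{eq:Lambda}\\
\Esc(R)&=\sup_{0<s<1}\{-\log\Lambda(s)-sR\}.\label{eq:Esc}
\end{align}
\end{definition}

If $K=0$, every output of $\NW$ is orthogonal to $\varrho$. Every protocol then has fidelity zero, and $\Esc=\infty$. We exclude this trivial case from now on. Since $\tau^{1-s}\otimes\xi^s\le I$ and $K\le\varrho^{1-s}\otimes I$, we have $\|K\|\le\Lambda(s)\le d^s$. Thus $\Esc$ is finite and nonnegative. By \eqref{eq:Esc}, it is also convex, nonincreasing and $1$-Lipschitz.

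\begin{theorem}[Strong Converse Exponent]\label{thm:main}
The following hold for every setup $(\rho^B,\calH_A,\NW)$.
\begin{enumerate}
\item[(i)] For all integers $n,\Theta\ge1$, with $R=\frac1n\log\Theta$,
\[
\tfrac18(2dn)^{-6d}\;2^{-n\Esc(R)}\le F_n(\Theta)\le2^{-n\Esc(R)}.
\]
\item[(ii)] For the same $n,\Theta,R$ and every $\eta\in(0,1)$,
\[
F_n(\Theta)\ge(1-4\eta)\,2^{-2n\Esc(R-9v/\sqrt{\eta n})}.
\]
\item[(iii)] For real $R$, we have $\Esc(R)>0$ if $R<\Rs$, and $\Esc(R)=0$ otherwise.
\end{enumerate}
In particular, $\lim_{n\to\infty}-\frac1n\log F_n(\lfloor2^{nR}\rfloor)=\Esc(R)$ for every $R\ge0$.
\end{theorem}
\begin{proof}
The lower bounds are proved in Section \ref{sec:ach}, the upper bound in Section \ref{sec:conv}, and (iii) in Section \ref{sec:pos}.
\end{proof}

\begin{remark}[Comparison with the theorem of Atif, Sohail and Pradhan]
Parts (ii) and (iii) give vanishing error at every nonnegative rate above $\Rs$. Parts (i) and (iii) rule it out below $\Rs$. This recovers \cite[Theorem 1]{asp}. Moreover, Lemma \ref{lem:fvdg} gives
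\[
\tfrac1{16}(2dn)^{-6d}\,2^{-n\Esc(R)}\le1-\Xi_n(\Theta)\le2^{-n\Esc(R)/2}.
\]
So the error tends to one exponentially fast at every rate below $\Rs$, and at every rate if $\calS$ is empty.
\end{remark}

\begin{remark}[Convexity]\label{rem:convex}
The map $(\tau,\xi)\mapsto\tau^{1-s}\otimes\xi^s$ is jointly operator concave on positive operators, by the Lieb--Ando theorem \cite{ando}. Hence \eqref{eq:Lambda} is a convex program in the variables $\lambda\tau$ and $\lambda\xi$.
\end{remark}

\begin{remark}[Fully quantum soft covering]\label{rem:cover}
Theorem \ref{thm:main} remains true if $F_n(\Theta)$ is replaced by
\[
C_n(\Theta)=\max\{F(\varrho^{\otimes n},\NW^{\otimes n}(\sigma)):\sigma\in\calD(\calH_{A_R}^{\otimes n}),\ \operatorname{rank}\sigma\le\Theta\},
\]
the best fidelity in the covering problem of \cite{apw}. This is shown at the end of Section \ref{sec:conv}.
\end{remark}

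\subsection{Assisted Lossy Quantum Source Coding}

\begin{definition}[Assisted Protocol]
In an $(n,\Theta_q,\Theta_c,\Theta_e)$ protocol, the encoder and the decoder share a state that is independent of the source and is a mixture of pure states of Schmidt rank at most $\Theta_e$. The encoder sends a quantum system of dimension $\Theta_q$ and a classical message with $\Theta_c$ values. One of $\Theta_c$ and $\Theta_e$ may be $\infty$, meaning that it is unrestricted. The fidelity is as in Definition \ref{def:protocol}, and its supremum is denoted by $F_n(\Theta_q,\Theta_c,\Theta_e)$.
\end{definition}

\begin{theorem}[Assisted Strong Converse Exponent]\label{thm:assist}
Let $k=\min\{\sqrt{\Theta_c},\Theta_e\}$. For every setup,
\[
F_n(\Theta_q\lfloor k\rfloor)\le F_n(\Theta_q,\Theta_c,\Theta_e)\le\min\Big\{12\,F_n(\Theta_q\lfloor k\rfloor),\ 2^{-n\Esc(\frac1n\log(\Theta_qk))}\Big\}.
\]
Consequently, at rates $R_q,R_c,R_e\ge0$ of qubits, bits and ebits, the optimal fidelity has exponent $\Esc(R_q+\min\{R_c/2,R_e\})$.
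\end{theorem}
\begin{proof}
See Section \ref{sec:p2}.
\end{proof}

\subsection{Lossy Quantum Source Coding at a Fixed Error}

For $\epsilon\in(0,1)$, let $\Theta_n(\epsilon)$ be the least $\Theta$ with $\Xi_n(\Theta)\le\epsilon$.

\begin{theorem}[Order of the Second Term]\label{thm:fixed}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\calS$ contains an invertible state, then $\log\Theta_n(\epsilon)=n\max\{\Rs,0\}+O(\sqrt n)$.
\item[(b)] For the setup of Example \ref{ex:anom}, there are constants $c,c'>0$, depending on $\epsilon$, such that for all large $n$,
\[
n\Rs-c'n^{3/4}\le\log\Theta_n(\epsilon)\le n\Rs-c\,n^{3/4}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:p3}. The upper bound in (a) also follows from \cite[Theorem 18 and Lemma 24]{apw}.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

Below, $H_\alpha$ is the R\'enyi entropy of a distribution, or of the spectrum of a state.

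\begin{example}[Identity Map]
Here $E$ is trivial and $K=\varrho$. The inequality $\varrho\le\lambda\tau^{1-s}$ forces $\lambda\ge\|\varrho\|_{1/(1-s)}$, and $\tau\propto\varrho^{1/(1-s)}$ attains this value. Hence
\[
\Esc(R)=\sup_{0<s<1}s\big(H_{1/(1-s)}(\rho^B)-R\big).
\]
\end{example}

\begin{example}[Pauli Channels]
Let $\rho^B=I/2$ and $W=\sum_j\sqrt{p_j}\,U_j\otimes\ket j$, where the $U_j$ are distinct Pauli matrices, possibly including $I$, and $p_j>0$. For each Pauli matrix $U$, let $D_U$ be the diagonal matrix of signs defined by $UU_jU^\dagger=(D_U)_{jj}U_j$. Then $(U\otimes D_U)W=WU$, so $K=WW^\dagger/2$ is invariant under conjugation by $U\otimes D_U$.

By Remark \ref{rem:convex}, we may average $\tau$ and $\xi$ in \eqref{eq:Lambda} over these conjugations. This makes $\tau=I/2$ and $\xi$ diagonal, and the least $\lambda$ is then $2^{-s}\sum_jp_j\xi_j^{-s}$. By H\"older's inequality, the best choice is $\xi_j\propto p_j^{1/(1+s)}$. Therefore
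\[
\Esc(R)=\sup_{0<s<1}s\big(1-H_{1/(1+s)}(p)-R\big).
\]
This covers the bit-flip and depolarizing examples of \cite{asp}.
\end{example}

\begin{example}[A Setup with No Gaussian Approximation]\label{ex:anom}
Let $A_R$ be a qutrit, let $B_R=B_1B_2$ and $E=E_1E_2$ be pairs of qubits, and let $\varrho=I/4$. Write $\mathsf X,\mathsf Z$ for the Pauli matrices and $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$. In the order $B_1,E_1,B_2E_2$, define
\[
W\ket0=\ket0\ket0\ket\Phi,\qquad W\ket1=\ket1\ket+\ket\Phi,\qquad W\ket2=\ket0\ket1\ket{00}.
\]
Then
\begin{equation}\label{eq:ex1}
W^\dagger\mathsf Z_{B_2}W=\proj2,\qquad \NW(\ket0\bra2)=0.
\end{equation}
The first identity shows that every $\sigma\in\calS$ is supported on the span of $\ket0$ and $\ket1$. On this span, $\NW$ multiplies the off-diagonal entries by $1/\sqrt2$ and appends $I/2$. So the only element of $\calS$ is $\sigma_0=(\proj0+\proj1)/2$. Its environment state is $\xi_0=\kappa\otimes I/2$, where $\kappa=I/2+(\mathsf X+\mathsf Z)/4$. Hence $\Rs=2-S(\xi_0)=1-S(\kappa)\approx0.399$.

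For later use, write $-\log\kappa=c_0I-c_1(\mathsf X+\mathsf Z)$, where $c_1>0$ and $S(\kappa)=c_0-c_1$. The matrix $L=-W^\dagger(I\otimes\log\xi_0)W$ then has entries
\begin{equation}\label{eq:ex2}
L_{00}=L_{11}=S(\xi_0),\qquad L_{01}=0,\qquad L_{02}=-c_1/\sqrt2 .
\end{equation}
A rotation of $\ket0$ by an angle $t$ in the plane of $\ket0$ and $\ket2$ changes the entropy of the environment at order $t$, but changes the output only at order $t^2$. Section \ref{sec:p3} deduces that $\Esc(\Rs-a)$ has exact order $a^4$ as $a\downarrow0$.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}

\subsection{Achievability Proof Overview}

Both directions of the proof use the following semidefinite program, defined for real $\gamma>0$:
\begin{equation}\label{eq:sdp}
\beta_n(\gamma)=\max\{\Tr[YK^{\otimes n}]:\ Y\ge0,\ Y^{B_R^n}\le I,\ Y^{E^n}\le\gamma I\}.
\end{equation}
Achievability has four parts. The first converts a feasible $Y$ into a protocol. The second constructs a feasible $Y$ from a single-letter state whose marginals are matched to $K$. The third shows that the optimality conditions of \eqref{eq:Lambda} and \eqref{eq:Esc} supply such a state. The fourth combines the bounds.

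\subsection{Proof of Achievability}\label{sec:ach}

\subsubsection{From the program to a protocol}

\begin{prop}\label{prop:round}
For all integers $n,\Theta\ge1$ and real $\gamma>0$,
\[
F_n(\Theta)\ge\max\{b^2,b/4\},\qquad\text{where } b=\frac{\beta_n(\gamma)}{1+\gamma/\Theta}.
\]
\end{prop}

\begin{proof}
The $n$-fold setup has isometry $W^{\otimes n}$ and operator $K^{\otimes n}$, so it suffices to treat $n=1$.

\noindent\textbf{Step 1: Rounding.}
Let $\dim\calH_M=\Theta$. Identify a vector $\ket x$ on $B_REM$ with its coefficient matrix $x$, whose rows are indexed by $B_R$ and whose columns are indexed by $EM$. Then $xx^\dagger=x^{B_R}$ and $x^\dagger x=(x^{EM})^T$. Define
\begin{equation}\label{eq:f}
u(x)=W^\dagger\sqrt\varrho\,\ket x\in\calH_{A_R}\otimes\calH_M,\qquad
f=\|u\|^2=\max_{x^{B_R}\le I}\bra xK\otimes I_M\ket x .
\end{equation}
Take $Y$ optimal in \eqref{eq:sdp}, and write $Y\otimes I_M/\Theta=\sum_i\proj{x_i}$. Then
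\[
\sum_i\|u(x_i)\|^2=\Tr[YK],\qquad \sum_ix_ix_i^\dagger\le I,\qquad\sum_ix_i^\dagger x_i\le\frac\gamma\Theta I .
\]
Lemma \ref{lem:gt} gives $f\ge b>0$.

Let $\ket x$ attain the maximum in \eqref{eq:f}, and let $\ket\phi=u(x)$. Projecting the system $M$ of $\ket x$ onto the support of $\phi^M$ leaves $\ket\phi$ unchanged and preserves $x^{B_R}\le I$. This support has dimension at most $\min\{\Theta,\dim\calH_A\}$, so we may identify it with a subspace $\calH_0$ of $\calH_A$. We now regard $\ket x$ as a vector on $B_REA$ and $\ket\phi$ as a vector on $A_RA$. Put $\ket g=\sqrt\varrho\,\ket x$. Then
\[
\ket\phi=W^\dagger\ket g,\qquad\langle\phi|\phi\rangle=f,\qquad\langle g|g\rangle\le1,\qquad\phi^A\le g^A,
\]
where the last inequality follows from $WW^\dagger\le I$.

\noindent\textbf{Step 2: The encoder.}
For $t\in(0,1]$, set
\[
J=t\,x^{B_RA}+(I-t\,x^{B_R})\otimes\phi^A/f .
\]
This is the Choi operator of a channel with outputs on $\calH_0$. Since $\dim\calH_0\le\Theta$, we may use this channel as the encoder. By \eqref{eq:choi}, it produces a state $\omega$ with
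\begin{equation}\label{eq:dom}
\omega^{B_RA}\ge t\,g^{B_RA},\qquad
\omega^A=t\,g^A+(1-t\langle g|g\rangle)\,\phi^A/f\ge\mu\,\phi^A,\qquad \mu=t+\frac{1-t}f .
\end{equation}

\noindent\textbf{Step 3: The decoder.}
Write $\ket\phi=(I\otimes G)\ket\Gamma$, so that $GG^\dagger=\phi^A$. By \eqref{eq:dom}, $\sqrt\mu\,G=\sqrt{\omega^A}\,C^T$ for some contraction $C$. Equivalently, $\sqrt\mu\,\ket\phi=(C\otimes I)\ket{\psi_\omega}$. Hence $\bra g(WC\otimes I)\ket{\psi_\omega}=\sqrt\mu\,f$. Every square contraction is a convex combination of unitaries, so some unitary $U$ on $A_R$ satisfies
\begin{equation}\label{eq:overlap}
|\bra g(WU\otimes I)\ket{\psi_\omega}|\ge\sqrt\mu\,f .
\end{equation}
The decoder embeds $\calH_0$ in $\calH_A$ and applies the complex conjugate $\bar U$. The reconstruction is then $\bar U\omega^A\bar U^\dagger$, with canonical purification $(U\otimes\bar U)\ket{\psi_\omega}$.

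The unitary $\bar U$ on $A$ cancels in the fidelity. So the fidelity of the protocol equals the fidelity between $\omega^{B_RA}$ and the $B_RA$ marginal of $(WU\otimes I)\ket{\psi_\omega}$. Fidelity is monotone in each argument for the operator order. By \eqref{eq:dom}, Uhlmann's theorem and \eqref{eq:overlap}, it is therefore at least $t\mu f^2$. This equals $f^2$ for $t=1$, and is at least $f/4$ for $t=1/2$.
\end{proof}

\subsubsection{Constructing a feasible point}

Let $Z$ be a state on $B_RE$ with marginals $\tau,\xi$ and support projector $P_Z$. For $s\in[0,1)$ and $\lambda>0$, call the triple $(s,\lambda,Z)$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
T^{-1/2}KT^{-1/2}\ge\lambda P_Z,\qquad\text{where }T=\tau^{1-s}\otimes\xi^s .
\end{equation}
Given also a real number $r$, put
\[
\Delta=S(\tau)-S(\xi),\qquad\zeta=\max\{s(r-\Delta),\,(1-s)(\Delta-r)\}.
\]

\begin{prop}\label{prop:feasible}
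For every balanced triple, every real $r$, and each pair $(w,q)$ in Lemma \ref{lem:window},
\[
\beta_n(2^{nr+2w})\ge q^2\,2^{-n\zeta}\,\lambda^n\,2^{s(nr-2w)} .
\]
\end{prop}

\begin{proof}
Let $\Pi=\Pi_1\otimes\Pi_2$ be the projector of Lemma \ref{lem:window}. Define
\[
G_1=\Pi_1(\tau^{\otimes n})^{-(1-s)/2},\qquad G_2=\Pi_2(\xi^{\otimes n})^{-s/2},\qquad
Y_0=(G_1\otimes G_2)Z^{\otimes n}(G_1\otimes G_2).
\]
Write $P=P_Z^{\otimes n}$. The $n$th tensor power of \eqref{eq:balanced} and the Cauchy--Schwarz inequality give
\[
\Tr[Y_0K^{\otimes n}]\ge\lambda^n\Tr[Z^{\otimes n}\Pi P\Pi]
=\lambda^n\Tr[Z^{\otimes n}(P\Pi P)^2]\ge\lambda^n(\Tr[Z^{\otimes n}\Pi])^2\ge\lambda^nq^2 .
\]
The marginals of $Y_0$ satisfy
\begin{align*}
Y_0^{B_R^n}&\le\|G_2\|^2\,\Pi_1(\tau^{\otimes n})^s\le2^{s(2w-n\Delta)}I\le2^{n\zeta+s(2w-nr)}I,\\
Y_0^{E^n}&\le\|G_1\|^2\,\Pi_2(\xi^{\otimes n})^{1-s}\le2^{(1-s)(2w+n\Delta)}I\le2^{n\zeta+(1-s)(2w+nr)}I .
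\end{align*}
Thus $Y=2^{-n\zeta+s(nr-2w)}Y_0$ has $Y^{B_R^n}\le I$ and $Y^{E^n}\le2^{nr+2w(1-2s)}I\le2^{nr+2w}I$. It is feasible in \eqref{eq:sdp}, and the claim follows.
\end{proof}

\subsubsection{Existence of a balanced triple}

\begin{prop}\label{prop:balanced}
For every real $r$ and every $\delta\in(0,1/2)$, there is a balanced triple with $s\in[\delta,1-\delta]$, $\lambda\ge\Lambda(s)$ and $\zeta\le\delta(|r|+\log d)$.
\end{prop}

\begin{proof}
Let $\calH_1$ and $\calH_2$ be the supports of $K^{B_R}$ and $K^E$. The operator $K$ is supported on $\calH_1\otimes\calH_2$, and we work on this space.

\noindent\textbf{Step 1: A minimizer.}
Minimize $\lambda2^{sr}$ over $s\in[\delta,1-\delta]$, $\lambda\ge0$, $\tau\in\calD(\calH_1)$ and $\xi\in\calD(\calH_2)$, subject to $K\le\lambda\tau^{1-s}\otimes\xi^s$. The feasible set is nonempty and closed, and the sublevel sets are compact. Fix a minimizer. Clearly $\lambda\ge\Lambda(s)>0$. Partial traces of the constraint show that $\tau$ and $\xi$ are invertible on $\calH_1$ and $\calH_2$. Put
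\[
a_0=\tau^{1-s},\qquad b_0=\xi^s,\qquad\tilde K=(a_0\otimes b_0)^{-1/2}K(a_0\otimes b_0)^{-1/2}.
\]
Minimality gives $\lambda=\|\tilde K\|$.

For $t\in[\delta,1-\delta]$ and positive definite $a,b$, define
\begin{equation}\label{eq:Phi}
\Omega(t,a,b)=\ln\|K^{1/2}(a\otimes b)^{-1}K^{1/2}\|+\ln\|a\|_{1/(1-t)}+\ln\|b\|_{1/t}+tr\ln2 .
\end{equation}
The states proportional to $a^{1/(1-t)}$ and $b^{1/t}$ give a feasible point with objective value $e^{\Omega(t,a,b)}$. Since $e^{\Omega(s,a_0,b_0)}=\lambda2^{sr}$, the point $(s,a_0,b_0)$ minimizes $\Omega$.

\noindent\textbf{Step 2: Varying the operators.}
For Hermitian $X_1$ and $X_2$, let
\[
a_h=a_0^{1/2}e^{hX_1}a_0^{1/2},\qquad b_h=b_0^{1/2}e^{hX_2}b_0^{1/2},\qquad X=X_1\otimes I+I\otimes X_2 .
\]
At $(s,a_h,b_h)$, the first term of \eqref{eq:Phi} equals $\ln\|e^{-hX/2}\tilde Ke^{-hX/2}\|$. Let $\mathcal Z$ be the set of states supported on the eigenspace of $\tilde K$ for $\lambda$. By first-order perturbation of the largest eigenvalue, this term has right derivative $-\min_{Z\in\mathcal Z}\Tr[ZX]$ at $h=0$.

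With $p=1/(1-s)$, the second term has derivative $\Tr[a_0^pX_1]/\Tr[a_0^p]=\Tr[\tau X_1]$. Likewise the third has derivative $\Tr[\xi X_2]$. Minimality therefore gives
\[
\min_{Z\in\mathcal Z}\big\{\Tr[Z^{B_R}X_1]+\Tr[Z^EX_2]\big\}\le\Tr[\tau X_1]+\Tr[\xi X_2]\qquad\text{for all }X_1,X_2 .
\]
So no hyperplane strictly separates $(\tau,\xi)$ from the compact convex set $\{(Z^{B_R},Z^E):Z\in\mathcal Z\}$. Hence some $Z\in\mathcal Z$ has marginals $\tau$ and $\xi$. Since $\tilde K\ge\lambda P_Z$, the triple $(s,\lambda,Z)$ is balanced.

\noindent\textbf{Step 3: Varying the order.}
At $t=s$, we have $\frac{d}{dt}\big(t\ln\Tr[b_0^{1/t}]\big)=-\Tr[\xi\ln\xi]$. The corresponding derivative for $a_0$ is $\Tr[\tau\ln\tau]$. Thus
\[
\partial_t\Omega(s,a_0,b_0)=(r-\Delta)\ln2 .
\]
If $r>\Delta$, minimality forces $s=\delta$. If $r<\Delta$, it forces $s=1-\delta$. In all cases, $\zeta=\delta|r-\Delta|\le\delta(|r|+\log d)$.
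\end{proof}

\subsubsection{Combining the bounds}

Fix $n$, a real $R$, and a pair $(w,q)$ from Lemma \ref{lem:window}. Apply Propositions \ref{prop:feasible} and \ref{prop:balanced} with $r=R-2w/n$. By \eqref{eq:Esc},
\[
\lambda^n2^{s(nr-2w)}\ge\big(\Lambda(s)\,2^{s(R-4w/n)}\big)^n\ge2^{-n\Esc(R-4w/n)} .
\]
The pair $(w,q)$ does not depend on the triple. Letting $\delta\downarrow0$, we obtain
\begin{equation}\label{eq:betalower}
\beta_n(2^{nR})\ge q^2\,2^{-n\Esc(R-4w/n)} .
\end{equation}

For part (i), use pair (a). Since $\Esc$ is $1$-Lipschitz, \eqref{eq:betalower} gives $\beta_n(\Theta)\ge2^{-6w}2^{-n\Esc(R)}$. Proposition \ref{prop:round} with $\gamma=\Theta$ gives $F_n(\Theta)\ge\beta_n(\Theta)/8$. This is the lower bound in (i).

For part (ii), use pair (b) and $\gamma=\eta\Theta$. We have $q^2\ge1-\eta$ and $\log(1/\eta)\le v/\sqrt\eta$. So \eqref{eq:betalower} gives
\[
\beta_n(\eta\Theta)\ge(1-\eta)\,2^{-n\Esc(R-9v/\sqrt{\eta n})}.
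\]
The bound $F_n(\Theta)\ge b^2$ of Proposition \ref{prop:round} now proves (ii), because $\big(\frac{1-\eta}{1+\eta}\big)^2\ge1-4\eta$.

\subsection{Proof of Converse}\label{sec:conv}

\noindent\textbf{Step 1: From a channel to the program.}

\begin{prop}\label{prop:conv}
If a channel from $B^n$ to $A^n$ has Choi operator $J\le\gamma I$, then its fidelity, in the sense of Definition \ref{def:protocol}, is at most $\beta_n(\gamma)$.
\end{prop}

\begin{proof}
Again it suffices to treat $n=1$. Let $\ket j$ purify $J$ on a sufficiently large space $\calH_{E'}\supseteq\calH_E$. Then $\sqrt\varrho\,\ket j$ purifies $\omega$, and $(W\otimes I)\ket{\psi_\omega}$ purifies $\upsilon$. By Uhlmann's theorem, we may apply a unitary on $E'$ to $\ket j$ so that the squared overlap of these two vectors is $F(\omega,\upsilon)$.

Let $\ket y$ be obtained from $\ket j$ by projecting $E'$ onto $\calH_E$, and put $Y=y^{B_RE}$. Then
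\[
F(\omega,\upsilon)=|\bra{\psi_\omega}W^\dagger\sqrt\varrho\,\ket y|^2\le\|W^\dagger\sqrt\varrho\,\ket y\|^2=\Tr[YK].
\]
We have $Y^{B_R}\le J^{B_R}=I$. Also, $Y^E$ is a compression of $j^{E'}$, which has the same nonzero eigenvalues as $J$. Hence $Y^E\le\gamma I$, and $Y$ is feasible.
\end{proof}

The overall channel of an $(n,\Theta)$ protocol has Kraus operators that factor through $\calH_M$, and so have rank at most $\Theta$. By Lemma \ref{lem:schmidt}, its Choi operator satisfies $J\le\Theta I$. Propositions \ref{prop:round} and \ref{prop:conv} thus give the one-shot characterization
\begin{equation}\label{eq:oneshot}
\tfrac18\beta_n(\Theta)\le F_n(\Theta)\le\beta_n(\Theta).
\end{equation}

\noindent\textbf{Step 2: The single-letter bound.}
Let $\tau$ and $\xi$ attain $\Lambda(s)$. Take tensor powers in \eqref{eq:Lambda}, and apply the weighted arithmetic--geometric mean inequality to the commuting operators $\tau^{\otimes n}\otimes I$ and $I\otimes\xi^{\otimes n}/\gamma$. This gives
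\[
K^{\otimes n}\le\Lambda(s)^n(\tau^{\otimes n})^{1-s}\otimes(\xi^{\otimes n})^s
\le\Lambda(s)^n\gamma^s\Big[(1-s)\,\tau^{\otimes n}\otimes I+\frac s\gamma\,I\otimes\xi^{\otimes n}\Big].
\]
The trace of the bracket against any feasible $Y$ is at most one. So $\beta_n(\gamma)\le\Lambda(s)^n\gamma^s$ for every $s$, that is,
\begin{equation}\label{eq:betaupper}
\beta_n(2^{nR})\le2^{-n\Esc(R)}\qquad\text{for all real }R .
\end{equation}
With \eqref{eq:oneshot}, this proves the upper bound in (i).

We can now justify Remark \ref{rem:cover}, again for $n=1$. For a unit vector $\ket\psi$ on $A_RM$, let $y$ be the coefficient matrix of $W\ket\psi$, so that $yy^\dagger=\NW(\psi^{A_R})$. The duality of the operator and trace norms gives
\[
\max_{\|x\|\le1}|\langle\psi|u(x)\rangle|^2=\|\sqrt\varrho\,y\|_1^2=F(\varrho,\NW(\psi^{A_R})).
\]
Hence $C_1(\Theta)$ is the number $f$ in \eqref{eq:f}. If $x^{B_R}\le I$, then $x^{EM}\le I$, and so $x^E\le\Theta I$. Therefore $b\le C_1(\Theta)\le\beta_1(\Theta)$, with $b$ as in Proposition \ref{prop:round}. Since $b\le1$, these inequalities imply the ones used above for $F_n(\Theta)$.

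\subsection{Positivity of the Exponent}\label{sec:pos}

\noindent\textbf{Step 1: Rates at or above $\Rs$.}
Let $\sigma\in\calS$ attain $\Rs$, and put $Z=W\sigma W^\dagger$. Then $\tau=\varrho$ and $\Delta=\Rs$. For $s=0$, the left side of \eqref{eq:balanced} is the compression of $WW^\dagger$ to the support of $\tau\otimes\xi$. This support contains that of $Z$, and $WW^\dagger\ge P_Z$. So $(0,1,Z)$ is balanced.

Apply Proposition \ref{prop:feasible} with $r=\Rs$, and pair (b) with $\eta=1/2$. It gives $\beta_n(2^{n\Rs+2w})\ge1/2$, where $w=O(\sqrt n)$. By \eqref{eq:betaupper}, $\Esc(\Rs+2w/n)\le1/n$. Continuity and monotonicity now give $\Esc(R)=0$ for $R\ge\Rs$.

\noindent\textbf{Step 2: Rates below $\Rs$.}
Let $H$ be a positive definite operator on $B_R$, and let $\xi$ be an invertible state on $E$. Then $WW^\dagger\le\|W^\dagger(H\otimes\xi^{-s})W\|\,H^{-1}\otimes\xi^s$. Conjugating by $\sqrt\varrho$ and normalizing the first tensor factor, we get
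\begin{equation}\label{eq:H}
\Lambda(s)\le\|\sqrt\varrho\,H^{-1}\sqrt\varrho\|_{1/(1-s)}\;\|W^\dagger(H\otimes\xi^{-s})W\| .
\end{equation}
Take $H=2^{sX}$ for a fixed Hermitian $X$. The operator in the first norm is positive definite on the support of $\varrho$, so this norm is smooth near $s=0$. Its logarithm is $-s(\Tr[\varrho X]+S(\varrho))+O(s^2)$. The operator in the second norm is $I+s(\ln2)W^\dagger(X\otimes I-I\otimes\log\xi)W+O(s^2)$. Consequently,
\begin{equation}\label{eq:expand}
\log\Lambda(s)\le s\,m(X,\xi)+O(s^2)\qquad\text{as }s\downarrow0,
\end{equation}
where
\[
m(X,\xi)=\max_{\sigma\in\calD(\calH_{A_R})}\big\{\Tr[X(\NW(\sigma)-\varrho)]-\Tr[\NWc(\sigma)\log\xi]\big\}-S(\varrho).
\]
The expression in braces is continuous, convex in $(X,\xi)$, and affine in $\sigma$, which ranges over a compact convex set. Its infimum over $(X,\xi)$ is $S(\NWc(\sigma))$ if $\sigma\in\calS$, and $-\infty$ otherwise. Sion's theorem gives $\inf_{X,\xi}m(X,\xi)=-\Rs$, including when $\calS$ is empty.

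If $R<\Rs$, choose $X$ and $\xi$ with $m(X,\xi)<-R$. By \eqref{eq:expand}, $-\log\Lambda(s)-sR>0$ for small $s$. This proves (iii) and completes the proof of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:assist}}\label{sec:p2}

\subsection{Proof of Achievability}

Teleporting a system of dimension $\lfloor k\rfloor$ uses a shared state of Schmidt rank $\lfloor k\rfloor\le\Theta_e$ and a message with $\lfloor k\rfloor^2\le\Theta_c$ values. Together with the quantum message, this lets the parties run any $(n,\Theta_q\lfloor k\rfloor)$ protocol.

\subsection{Proof of Converse}

Let $J$ be the Choi operator of the overall channel. We show that $\|J\|\le\Theta_qk$.

\noindent\textbf{Step 1: The entanglement constraint.}
Fix a pure component of the shared state and a value of the classical message. The decoder's quantum input then lies in a space of dimension at most $\Theta_q\Theta_e$. So the overall channel has Kraus operators of at most this rank, and Lemma \ref{lem:schmidt} gives $\|J\|\le\Theta_q\Theta_e$.

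\noindent\textbf{Step 2: The communication constraint.}
Let $D$ be the decoder's part of the shared state, with marginal $\theta$. Before decoding, the Choi operator has the form $\sum_cJ_c^{B_R^nMD}\otimes\proj c$. The encoder does not act on $D$, so $\sum_cJ_c^{B_R^nD}=I\otimes\theta$. Lemma \ref{lem:schmidt} gives $J_c\le\Theta_q\,I_{B_R^n}\otimes I_M\otimes\theta$ for every $c$. Applying the decoder, we get
\[
J\le\Theta_q^2\Theta_c\,I\otimes\theta'
\]
for some state $\theta'$ on $A^n$.

Let $\ket V=(I\otimes V)\ket\Gamma$ be an eigenvector of $J$ for its largest eigenvalue, scaled so that $\|V\|_2^2=\|J\|$. Then $\proj V\le J$, and tracing out $A^n$ gives $\|V\|\le1$. Let $V=U|V|$ be the polar decomposition, and put $\ket U=(I\otimes U)\ket\Gamma$. Then
\[
\|V\|_1^2=|\langle U|V\rangle|^2\le\bra UJ\ket U\le\Theta_q^2\Theta_c\Tr[U^\dagger\theta'U]\le\Theta_q^2\Theta_c .
\]
Therefore $\|J\|=\|V\|_2^2\le\|V\|\,\|V\|_1\le\Theta_q\sqrt{\Theta_c}$.

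\noindent\textbf{Step 3: The fidelity.}
By Proposition \ref{prop:conv}, the fidelity is at most $\beta_n(\Theta_qk)$. The exponential bound follows from \eqref{eq:betaupper}. Proposition \ref{prop:round} gives
\[
\beta_n(\Theta_qk)\le4\big(1+k/\lfloor k\rfloor\big)F_n(\Theta_q\lfloor k\rfloor)\le12\,F_n(\Theta_q\lfloor k\rfloor).
\]
The statement about exponents follows from Theorem \ref{thm:main}(i) and the continuity of $\Esc$.

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:p3}

\subsection{Proof of Achievability}

Suppose that $R_n\ge0$ satisfies
\begin{equation}\label{eq:Rn}
2^{-2n\Esc(R_n)}\ge1-\epsilon^2/2 .
\end{equation}
Take $\eta=\epsilon^2/8$ and $\Theta=\lceil2^{nR_n+9v\sqrt{n/\eta}}\rceil$. Theorem \ref{thm:main}(ii) gives $F_n(\Theta)\ge1-\epsilon^2$. By Lemma \ref{lem:fvdg}, $\log\Theta_n(\epsilon)\le nR_n+O(\sqrt n)$. For part (a), take $R_n=\max\{\Rs,0\}$.

For part (b), let $\ket{\chi_t}=\cos t\,\ket0-\sin t\,\ket2$ and $\sigma_t=(\proj{\chi_t}+\proj1)/2$. By \eqref{eq:ex1}, $\NW(\sigma_t)=I/4+O(t^2)$. By \eqref{eq:ex2}, the derivative of $S(\NWc(\sigma_t))$ at zero is $-L_{02}=c_1/\sqrt2$. Hence, for small $t>0$,
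\[
S(\NW(\sigma_t))=2-O(t^4),\qquad S(\NWc(\sigma_t))\ge S(\xi_0)+c_1t/2 .
\]
Here $K=WW^\dagger/4$ has invertible marginals, so an optimal $T=\tau^{1-s}\otimes\xi^s$ in \eqref{eq:Lambda} is invertible. Jensen's inequality and the nonnegativity of relative entropy give
\[
4\Lambda(s)=\|W^\dagger T^{-1}W\|\ge\Tr[W\sigma_tW^\dagger T^{-1}]
\ge2^{-\Tr[W\sigma_tW^\dagger\log T]}\ge2^{(1-s)S(\NW(\sigma_t))+sS(\NWc(\sigma_t))}.
\]
Thus $-\log\Lambda(s)\le s(\Rs-c_1t/2)+O(t^4)$, uniformly in $s$. Setting $t=2a/c_1$ shows that $\Esc(\Rs-a)=O(a^4)$. Hence $R_n=\Rs-2cn^{-1/4}$ satisfies \eqref{eq:Rn} for a small enough $c>0$ and all large $n$. This proves the upper bound in (b).

\subsection{Proof of Converse}

By Lemma \ref{lem:fvdg} and Theorem \ref{thm:main}(i), the rate $R=\frac1n\log\Theta_n(\epsilon)$ satisfies
\[
n\Esc(R)\le-2\log(1-\epsilon).
\]
Since $\Esc$ is nonincreasing and $R\ge0$, it suffices to bound $\Esc(\Rs-a)$ from below for small $a>0$. We need a positive multiple of $a^2$ in case (a), and of $a^4$ in case (b). Below, $C$ denotes a positive constant that may change from line to line.

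\noindent\textbf{Case (a).}
Let $\sigma'\in\calS$ be invertible, let $\sigma^\star\in\calS$ attain $\Rs$, and put $\xi^\star=\NWc(\sigma^\star)$. Thus $\sigma^\star$ maximizes $S(\NWc(\sigma))$ over $\calS$. Since $W$ is minimal, $\NWc(\sigma')$ is invertible. So is $\xi^\star$, because otherwise the entropy would increase with infinite slope along the segment from $\xi^\star$ to $\NWc(\sigma')$.

By first-order optimality, $\sigma^\star$ solves the semidefinite program
\[
\max\{-\Tr[\NWc(\sigma)\log\xi^\star]:\sigma\ge0,\ \NW(\sigma)=\varrho\},
\]
whose value is $S(\xi^\star)$. The point $\sigma'$ is strictly feasible, so the dual optimum is attained and has the same value. That is, some Hermitian $X$ satisfies
\[
W^\dagger(X\otimes I-I\otimes\log\xi^\star)W\le0,\qquad-\Tr[\varrho X]=S(\xi^\star).
\]
Hence $m(X,\xi^\star)\le-\Rs$. By \eqref{eq:expand}, $\Esc(\Rs-a)\ge sa-Cs^2$ for small $s$. Taking $s=a/(2C)$ gives the lower bound $a^2/(4C)$.

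\noindent\textbf{Case (b).}
Apply \eqref{eq:H} with $\xi=\xi_0$ and $H=I-h\mathsf Z_{B_2}$, where $h=s^{2/3}$. Since $\mathsf Z$ is traceless, the first norm is $4^{-s}(1+O(h^2))$. By \eqref{eq:ex1},
\[
W^\dagger(H\otimes\xi_0^{-s})W=I-h\proj2+s(\ln2)L+O(hs).
\]
Let $\ket\psi$ be a unit vector and $z=|\langle2|\psi\rangle|$. By \eqref{eq:ex2}, $\bra\psi L\ket\psi\le S(\xi_0)+Cz$. Since $Csz-hz^2\le C^2s^2/(4h)$, the second norm in \eqref{eq:H} is at most $1+s(\ln2)S(\xi_0)+O(s^{4/3})$.

As $\Rs=2-S(\xi_0)$, we obtain $\log\Lambda(s)\le-s\Rs+Cs^{4/3}$ for small $s$. Therefore $\Esc(\Rs-a)\ge sa-Cs^{4/3}$. Taking $s=(a/(2C))^3$ gives the lower bound $a^4/(16C^3)$. This completes the proof.

\section{Conclusion}\label{sec:conclusion}

For finite-dimensional memoryless sources, we determined the optimal fidelity of lossy compression with a posterior reference map up to a polynomial factor. The single-letter exponent yields an exponential strong converse at the rate found in \cite{asp}. It also governs fully quantum soft covering and protocols assisted by entanglement and forward classical communication. Its behavior near $\Rs$ shows that the second-order term need not be of order $\sqrt n$.

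Three questions are not settled here. The first is the exact strong converse exponent in trace distance, which we place between $\Esc/2$ and $\Esc$. The second is the coefficient of $\sqrt n$ in Theorem \ref{thm:fixed}(a). The third is the exact error exponent at rates above $\Rs$.

\appendix[Proof of Lemma \ref{lem:window}]

Measure $Z$ in the product of eigenbases of $\tau$ and $\xi$. This gives a distribution $p$ on pairs $x=(i,j)$, whose marginals are the spectra $(\tau_i)$ and $(\xi_j)$. We keep only the pairs with $p_x>0$, of which there are at most $d$. Put $\ell_1(x)=-\log\tau_i$ and $\ell_2(x)=-\log\xi_j$. These functions have means $S(\tau)$ and $S(\xi)$, and both lie between $0$ and $\log(1/p_x)$. The trace in the lemma is the probability that, over $n$ independent samples, the sums of $\ell_1$ and of $\ell_2$ are both within $w$ of their means.

\noindent\textbf{Pair (a).}
Let $(k_x)$ be a most likely vector of counts. Its probability is at least $(n+1)^{-d}\ge2^{-w}$. Moving one count from $x$ to $y$ cannot increase the probability, so $k_xp_y\le(k_y+1)p_x$ for all $x$ and $y$. Summing over $y$, and separately over $x$, gives the standard bounds $np_x-1\le k_x\le(n+d)p_x$ on a multinomial mode. Hence
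\[
|k_x-np_x|\le\min\{1,np_x\}+d\,p_x .
\]
We also have $\min\{1,np_x\}\log(1/p_x)\le\log(2n)$. This is immediate if $np_x\ge1$, and otherwise follows from $z\log(1/z)\le1$ with $z=np_x$. For samples with these counts, each of the two sums therefore deviates from its mean by at most
\[
\sum_x|k_x-np_x|\log(1/p_x)\le d\log(2n)+d\log d=w .
\]

\noindent\textbf{Pair (b).}
The function $\log^2z$ is concave for $z\ge e$. By Jensen's inequality, $\ell_1$ and $\ell_2$ each have variance at most
\[
\sum_xp_x\log^2(2+1/p_x)\le\log^2(2+d)=v^2 .
\]
Chebyshev's inequality and the union bound give probability at least $1-2nv^2/w^2=1-\eta/2$.

\end{document}
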